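\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{{\LARGE \textbf{On Exact Termination and the Atoms of the Consensus Value in Directed Random Networks}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider equal-neighbor averaging on a connected undirected graph with $n$ nodes and maximum degree $\Delta$. In every round, each direction of each edge is active independently with a fixed probability in $(0,1)$. The agents converge to a random weighted mean of their initial values. We prove that, unless the graph is a path with three or more nodes, they almost surely agree \emph{exactly} after finitely many rounds. The law of the weight vector is then purely atomic, and its atoms are precisely the positive rational probability vectors whose denominators have no prime factor above $\Delta+1$. For $\Delta\geq3$ we construct a sequence of $O(n^4)$ link patterns that forces exact agreement. On a path with three or more nodes, the weight vector has no atoms and is concentrated on countably many line segments. It follows that link scheduling can produce the exact average if and only if the graph is not such a path and no prime factor of $n$ exceeds $\Delta+1$.
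\end{abstract}

\section{Introduction}

In the simplest consensus algorithm, each agent repeatedly replaces its value by the mean of that value and the values it receives. This equal-neighbor rule is a basic model of coordination \cite{JLM} and a special case of DeGroot's model of opinion pooling \cite{DeGroot}. When links fail independently at random, the agents still converge to a common limit, provided that the expected network is connected \cite{TJ08}. If the two directions of a channel can fail separately, the limit is a random variable.

Work on this random variable has centered on its moments. Tahbaz-Salehi and Jadbabaie \cite{TJ10} express its mean and variance through Perron eigenvectors. Preciado, Tahbaz-Salehi, and Jadbabaie \cite{PTJ} consider the equal-neighbor rule on an arbitrary graph of channels. They compute the mean, bound the variance, and point to the distribution itself as the open problem. Variance estimates for several related algorithms were later obtained in \cite{FH,Berenbrink,EPP}. Such estimates do not say which values the limit can take, or whether its law is discrete or continuous.

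This question turns out to be tied to finite-time consensus. Hendrickx, Shi, and Johansson \cite{HSJ} show that every connected undirected graph admits finite-time averaging by stochastic matrices with positive diagonals, if the weights may be designed. With prescribed weights, the positive results known to us need special graphs. Shi \textit{et al.} \cite{SLJJ} prove that on the complete graph asymmetric midpoint gossip can terminate for every $n$, and symmetric gossip only when $n$ is a power of two. Krapivsky and Plakhov \cite{KP} study the random symmetric process, for which leaves and long rings prevent termination. The constructions in \cite{Takezawa,NJYU} obtain exact averages on graphs built from the factorization of $n$.

In this paper, we determine on every connected graph whether the algorithm of \cite{PTJ} terminates, and we find all atoms of its vector of consensus weights. Paths with at least three nodes are the only graphs on which it does not terminate. On every other graph, including every other tree and every ring, exact agreement is reached almost surely and the law is discrete. The set of atoms depends only on $n$ and on the primes up to $\Delta+1$. Their probabilities form the unique stationary distribution of an explicit irreducible chain on this set (Theorem \ref{main}). On the exceptional paths there are no atoms at all (Theorem \ref{paththm}). The termination time can be exponentially large in $n$, so these results describe the distribution and do not give a practical stopping rule.

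Section \ref{model} sets up the model. Section \ref{reach} proves an exact reachability theorem for masses on a graph, and Section \ref{term} decides when termination is possible. Section \ref{law} derives the results on the distribution. Examples and conclusions follow in Sections \ref{examples} and \ref{concl}. Two arithmetic lemmas are proved in the Appendices.

\section{Equal-Neighbor Consensus Over Random Links}\label{model}

\subsection{The Random Process}

Let $G=(V,E)$ be a connected simple undirected graph with $V=\{1,\dots,n\}$, $n\geq2$, and maximum degree $\Delta$. For each ordered pair $(i,j)$ with $\{i,j\}\in E$, fix $p_{ij}\in(0,1)$. In each round, node $i$ \emph{listens} to node $j$ with probability $p_{ij}$, independently over ordered pairs and rounds. All nodes then update simultaneously:
\begin{equation}
\mathbf{x}(k)=W_k\mathbf{x}(k-1),
\end{equation}
where row $i$ of $W_k$ is uniform on the set formed by $i$ and the nodes to which it listens. The case analyzed in \cite{PTJ} is the one in which $p_{ij}$ depends only on $i$. We write $p_*$ for the least of the numbers $p_{ij}$ and $1-p_{ij}$.

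The matrix $\mathbb{E}W_k$ is irreducible with positive diagonal. By \cite{TJ08}, it follows that $W_k\cdots W_1\to\one\mathbf{d}$ almost surely, for a random probability row vector $\mathbf{d}$ of \emph{consensus weights}. The consensus value is $x^*=\mathbf{d}\,\mathbf{x}(0)$. The \emph{termination time} is
\begin{equation*}
T=\inf\{k:\rank(W_k\cdots W_1)=1\}.
\end{equation*}
From round $T$ on, every agent holds $x^*$, whatever the initial condition.

A \emph{schedule} is a finite sequence of listening patterns. When we describe one, nodes that are not mentioned listen to nobody. Let $\mathcal{S}$ be the semigroup of the matrix products given by schedules. A schedule is \emph{terminal} if its product has rank one. A given schedule of length $L$ occurs in $L$ given consecutive rounds with probability at least $p_*^{2|E|L}$.

\subsection{Values and Masses}

Matrices in $\mathcal{S}$ act on column vectors, which we call \emph{values}. They also act from the right on row vectors, which we call \emph{masses}; here the rounds are applied in reverse order. In the second action, a node shares its mass equally among itself and the nodes to which it listens. The total mass is conserved.

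Suppose that an edge $\{i,j\}$ carries mass $u$ at $i$ and $s-u$ at $j$. If $i$ listens to $j$, if $j$ listens to $i$, or if both listen, then $u$ becomes
\begin{equation*}
u/2,\qquad (u+s)/2,\qquad\text{or}\qquad s/2,
\end{equation*}
respectively. These are the \emph{edge moves}, and the third is called \emph{averaging} the edge. Let $\D=\Z[1/2]$ be the ring of dyadic rationals.

\begin{lemma}\label{edge}
Moves on this edge can replace $u$ by:
\begin{enumerate}
\item[(a)] $(u+ts)/2^k$, for any integers $k\geq0$ and $0\leq t<2^k$;
\item[(b)] $\theta s$, for any $\theta\in(0,1)\cap2^{-B}\Z$, using at most $B$ moves that depend only on $\theta$;
\item[(c)] $u'$, whenever $u,u'\in(0,s)$ and $2^ku'-u\in s\Z$ for some $k\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose between the first two moves according to the binary digits of $t$, least significant first. For (b), write $\theta=(2t+1)/2^{k+1}$, average the edge, and apply (a). For (c), the integer $t=(2^ku'-u)/s$ lies in $(-1,2^k)$, so (a) applies.
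\end{proof}

We call the operation in (b) \emph{dividing} the edge in proportion $\theta$. Rows $i$ and $j$ of its matrix coincide. On values, it replaces both $x_i$ and $x_j$ by $\theta x_i+(1-\theta)x_j$.

\section{Reachability Analysis for Positive Masses}\label{reach}

For a positive rational vector $\mu$, let $I(\mu)=\sum_i\mu_i\D$ be the $\D$-module generated by its entries. It has the form $g\D$ with $g>0$ rational. Edge moves keep all masses in $I(\mu)$. We show that, on three or more nodes, this is the only obstruction apart from positivity and conservation of mass. A divisibility condition of a similar kind governs symmetric mixing on the complete graph \cite{CC}.

The main work concerns a path with three nodes. It is contained in the next two lemmas, which are proved in Appendices I and II.

\begin{lemma}\label{back}
On the three-node path, every positive vector in $\D^3$ can be reached by edge moves from some positive vector in $\D^3$ that has two equal adjacent entries.
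\end{lemma}

\begin{lemma}\label{forward}
On the three-node path, let $\mu$ be positive, with total $M$ and $I(\mu)=\D$. For every $y\in\D\cap(0,M)$, edge moves can place mass exactly $y$ at a prescribed end node.
\end{lemma}

\begin{theorem}\label{trans}
Let $G$ be connected with $n\geq3$, and let $\mu,\mu'$ be positive rational vectors with the same total. Then $\mu'$ can be reached from $\mu$ by edge moves if and only if all its entries lie in $I(\mu)$.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. Rescale so that $I(\mu)=\D$. If $n=3$, work on a spanning path. By Lemma \ref{back}, after reflecting the path if necessary, $\mu'$ can be reached from a positive vector $(y,b,b)\in\D^3$. We reach that vector from $\mu$ by applying Lemma \ref{forward} and then averaging the second edge.

For $n\geq4$ we use induction. Let $v,w$ be two leaves of a spanning tree, so that $G-v$ and $G-w$ are connected, and let $z$ be a third node. Let $g\D$ be the module generated by the masses on $G-v$.

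First, work in $G-v$ to place $2^{-k}g$ at both $z$ and $w$. Take $k$ so large that $2^{-k}g<\mu'_w$ and that a positive mass is left over. Spread this remainder over the other nodes of $G-v$, of which there is at least one, in positive amounts from $g\D$.

The masses on $G-w$ now include $\mu_v$ and $2^{-k}g$, so they generate $\D$. Their total exceeds $\mu'_v$. We can therefore work in $G-w$ to place $\mu'_v$ at $v$ and a small power of $1/2$ at $z$, again spreading the remainder over the other nodes.

The masses on $G-v$ now generate $\D$ and have the required total. A third use of the induction hypothesis produces $\mu'$.
\end{proof}

\section{Termination Analysis}\label{term}

\subsection{Graphs With a Node of Degree at Least Three}

In this subsection we work with values. Let $o$ be a node with distinct neighbors $a,b,c$, and call these four nodes the \emph{core}. We list their values in the order $(x_o,x_a,x_b,x_c)$. The idea is to make the core generate exact signals that cancel the errors elsewhere in the graph.

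Let $U_a$ be the following schedule of three rounds:
\begin{enumerate}
\item $o$ listens to $b$ and $c$, while $b$ and $c$ listen to $o$;
\item $a$ listens to $o$;
\item $o$ and $a$ listen to each other.
\end{enumerate}
Define $U_b$ and $U_c$ by symmetry. Start from $(u,u,m+h,m-h)$. The first round gives $x_o=(u+2m)/3$, and the second gives $x_a=(2u+m)/3$. With $m'=(u+m)/2$, the effect of $U_a$ is therefore
\begin{equation}\label{U}
(u,u,m+h,m-h)\mapsto\big(m',m',m'+\tfrac h2,m'-\tfrac h2\big).
\end{equation}

We say that the core is in \emph{state} $(m,h,a)$ if $x_o=x_a=m$ and the other two nodes hold $m+h$ and $m-h$, in either order. We call $m$ the \emph{level} and $h>0$ the \emph{amplitude}.

\begin{lemma}\label{core}
From state $(m,h,a)$, each of the following can be done using only the edges from $o$ to $a,b,c$.
\begin{enumerate}
\item[(a)] \emph{Rotate}: reach either of the states $(m,h/4,b)$ and $(m,h/4,c)$ in four rounds.
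\item[(b)] \emph{Finish}: bring all four values to $m$ in seven rounds.
\item[(c)] \emph{Shift}: reach state $(m',h/2,a)$ in at most $B+4$ rounds, provided that $1/h\in\Z$, $m'-m\in2^{-B}\Z$ with $B\geq0$, and $|m'-m|<h/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $x_b=m+h$ and $x_c=m-h$.

(a) Average the edge $\{o,c\}$. Both of its ends then hold $m-h/2$, while $a$ and $b$ hold $m+h/2\mp h/2$. Now apply $U_c$ and use (\ref{U}). The other case is symmetric.

(b) Normalize the values to $(0,0,4,-4)$. Averaging $\{o,b\}$ gives $(2,0,2,-4)$. Next let $o$ listen to $b$ and $c$ while $a$ listens to $o$, which gives $(0,1,2,-4)$. Next let $b$ and $c$ listen to $o$, which gives $(0,1,1,-2)$. Averaging $\{o,c\}$ gives $(-1,1,1,-1)$, and $U_c$ sends this vector to zero.

(c) If $m'=m$, apply $U_a$. If $m'>m$, let $o$ listen to $b$, so that $x_o=m+h/2$. Divide $\{o,a\}$ in proportion $\theta=4(m'-m)/h$, which lies in $(0,1)\cap2^{-B}\Z$. Both nodes then hold $m+\theta h/2=2m'-m$, and $U_a$ completes the shift. If $m'<m$, use $c$ in place of $b$.
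\end{proof}

As in \cite{HSJ}, we now extend agreement along a spanning tree, one node at a time.

\begin{theorem}\label{poly}
Every connected graph with $\Delta\geq3$ has a terminal schedule of length at most $Cn^4$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Choose a core and a spanning tree that contains its three edges, rooted at $o$. Average $\{o,a\}$, apply $U_a$, and run the schedule in the proof of Lemma \ref{core}(b). By linearity, that schedule works for any real $h$. These eleven rounds therefore equalize the core for every initial condition.

Suppose that a schedule on a subtree $H$ containing the core always equalizes the values on $H$. Let $v\notin H$ be adjacent to $H$ in the tree. After that schedule, the values on $H+v$ are a constant plus a multiple of the indicator of $v$. Hence it suffices to find a schedule of length $O(n^3)$ on $H+v$ that makes this indicator constant. We start from the indicator, so all values stay in $[0,1]$.

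\emph{Step 1: charging the core.} The tree path from $v$ to $o$ has some length $k<n$ and contains at most one of $a,b,c$. Name these nodes so that it avoids $b$ and $c$. Let the nodes after $v$ on this path, and finally $b$, listen in turn to their predecessors. Then $x_b=2^{-k-1}$ and $x_c=0$. Average $\{o,a\}$ and apply $U_a$. The core is now in a state $(m,2^{-k-3},a)$, and all values lie in $2^{-n-2}\Z$.

We shall bring every node to $m$. Write $e_i=x_i-m$. The \emph{anchor} of a node outside the core is the first core node on its path to $o$, and its \emph{depth} is its distance to the anchor. There are three phases. The first treats the nodes anchored at $a$ or $o$, the second those anchored at $b$, and the third those anchored at $c$. We rotate the core between phases, so that the relevant anchors hold the level. Each phase consists of Steps 2 and 3, applied to its set $S$ of nodes.

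\emph{Step 2: making the errors small.} For $t$ rounds, let every node of $S$ listen to its parent. The anchors have error zero. Thus the maximum over $S$ of $2^{-\mathrm{depth}(i)}|e_i|$ is multiplied by at most $3/4$ in each round. Afterwards,
\begin{equation*}
|e_i|\leq2^n(3/4)^t,\qquad e_i\in2^{-B}\Z\qquad(i\in S),
\end{equation*}
where $B=n+2+t$.

\emph{Step 3: canceling the errors.} Treat the nodes of $S$ in order of decreasing depth. Let $i_0,\dots,i_j$ be the path from the anchor $i_0$ to the current node $i_j$. Define
\begin{equation*}
g_j=0,\qquad g_{l-1}=2g_l-e_{i_l}\quad(l=j,\dots,1).
\end{equation*}
Shift the level to $m+g_0$. Let $i_1,\dots,i_j$ listen in turn to their parents, which changes their errors to $g_1,\dots,g_j$. Then shift the level back to $m$. The current node now has error zero, and no previously treated node has been disturbed.

We check that these shifts are allowed. The $g_l$ are integer combinations of errors, so they lie in $2^{-B}\Z$. Each $|g_l|$ is at most $2^n$ times the largest current error on $S$. Since fewer than $n$ nodes are treated, we always have $|g_0|\leq2^{n^2+n}(3/4)^t$. The three phases together use at most $2n$ shifts and two rotations, so the amplitude is always at least $2^{-3n-6}$. Lemma \ref{core}(c) therefore applies if
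\begin{equation*}
2^{n^2+n}(3/4)^t<2^{-3n-8},
\end{equation*}
and this holds for some $t=O(n^2)$.

After the third phase, finish the core. All of $H+v$ now holds $m$. Each shift takes $O(n^2)$ rounds, so the total length is $O(n^3)$.
\end{proof}

\subsection{Cycles and Paths}

The remaining graphs have no core, and we treat them using signed masses. A row vector $\nu$ with total zero is \emph{annihilated} by $P\in\mathcal{S}$ if $\nu P=0$.

On the path $1,\dots,n$, put $F_k=\nu_1+\dots+\nu_k$, so that $F_0=F_n=0$. A move on the edge $\{k,k+1\}$ changes only $F_k$. It takes $F_k$ halfway to $F_{k-1}$, or halfway to $F_{k+1}$, or, in the case of averaging, to $(F_{k-1}+F_{k+1})/2$. In particular, we can pull $F_k$ as close as we wish to either of its neighbors.

\begin{lemma}\label{kill}
On a path, a rational vector $\nu$ with total zero can be annihilated if its partial sums take both signs.
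\end{lemma}

\begin{proof}
Necessarily $n\geq3$. We may multiply $\nu$ by a nonzero rational at any stage. Thus assume that a negative partial sum precedes a positive one. By pulling entries toward their neighbors, carry the negative sign to $F_1$. Then spread the positive sign to all of $F_2,\dots,F_{n-1}$.

\emph{The cases $n=3,4$.} We imitate the binary Euclidean algorithm. Rescale so that $(F_1,F_{n-1})=(-a,c)$ with $a,c$ positive integers. Either number can be halved, and we do this whenever it is even. Suppose that both are odd and $a>c$. For $n=3$, moving $F_1$ halfway to $F_2$ changes $(a,c)$ to $((a-c)/2,c)$. For $n=4$, average the middle edge, average the first edge, and halve $F_3$. This gives $((a-c)/4,c/2)$, which is the same pair up to scale. The case $a<c$ is symmetric.

The sum $a+c$ decreases until $a=c$. For $n=3$, we then move $F_1$ halfway to $F_2$ and average the second edge. For $n=4$, we average the middle edge and then both outer edges. In each case $F$ becomes zero.

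\emph{The case $n\geq5$.} We empty the first two nodes and use induction. Pull $F_3$ close to $F_4$, average $\{2,3\}$, and then average $\{3,4\}$. Now $F_1<F_2<F_3<F_4$, so nodes $2,3,4$ carry positive masses. Let $g\D$ be the module that these generate. By Theorem \ref{trans}, we can arrange that $\nu_3=\nu_4=2^{-k}g$, with $k$ so large that $F_2>0$.

Next halve $F_1$. The masses at $2,3,4$ remain positive. Their new module $I'$ contains $2^{-k}g$, and hence the old value of $\nu_2$. It therefore contains the change in $\nu_2$, which equals the new $F_1$. It also contains $F_4=F_1+\nu_2+\nu_3+\nu_4$. Since $F_1<0<F_4$, Theorem \ref{trans} lets us reach
\begin{equation*}
F_2=-8\eta,\qquad F_3=7\eta,
\end{equation*}
for any sufficiently small positive $\eta\in I'$.

Divide the first edge in proportion $1/4$, so that $F_1=-2\eta$. Pull $F_{n-1},\dots,F_4$ in turn toward their right neighbors, so that $0<F_4<3\eta$. In a single round, let node $3$ listen to $2$ and $4$ while both of them listen to $3$. Since $\nu_2=-6\eta$, $\nu_3=15\eta$, and $\nu_4=F_4-7\eta$, the new partial sums are
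\begin{align*}
F_2'&=F_2-\nu_2/2+\nu_3/3=0,\\
F_3'&=F_3-\nu_3/3+\nu_4/2=(F_4-3\eta)/2<0.
\end{align*}
Averaging the first edge now empties nodes $1$ and $2$. On the path $3,\dots,n$, the partial sums take both signs, because $F_3'<0<F_4$. The induction hypothesis applies.
\end{proof}

\begin{theorem}\label{rank}
The least rank of a matrix in $\mathcal{S}$ is two if $G$ is a path with at least three nodes, and one otherwise.
\end{theorem}

\begin{proof}
For $n=2$, average the edge. For $\Delta\geq3$, use Theorem \ref{poly}. In the other cases, let $P\in\mathcal{S}$ have least rank, and let $Z$ be the space of rational row vectors with total zero. Then $ZP\subseteq Z$ has dimension $\rank P-1$. No nonzero vector of $ZP$ is annihilated by any $P'\in\mathcal{S}$, since $PP'$ would then have smaller rank.

Let $G$ be a cycle and let $0\neq\nu\in Z$. Write $\nu_k=F_k-F_{k-1}$, with indices modulo $n$ and with $F_k$ attached to the edge $\{k,k+1\}$. The sequence $F$ is not constant, and edge moves act on it as they do on a path. If it takes only two values, one of them occurs at least twice. Choose an occurrence of that value next to the other value, and move it halfway there. We may thus assume that $\min F<F_e<\max F$ for some $e$. On the path obtained by deleting edge $e$, the partial sums of the masses are the numbers $F_k-F_e$. By Lemma \ref{kill}, $\nu$ can be annihilated. Hence $ZP=0$ and $\rank P=1$.

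Let $G$ be a path with $n\geq3$. If $\dim ZP\geq2$, then $ZP$ contains a nonzero vector with $\sum_kF_k=0$, and Lemma \ref{kill} annihilates it. Hence $\rank P\leq2$. For the reverse inequality, let $\mathbf{x}$ be nondecreasing and nonconstant, and let $\mathbf{x}'$ be the result of any round. Inspecting the possible updates gives
\begin{equation}\label{mono}
x_i'\leq\tfrac12(x_i+x_{i+1})\leq x_{i+1}'.
\end{equation}
Since $n\geq3$, we have $x_1+x_2<x_{n-1}+x_n$, and so $x_1'<x_n'$. Thus $\mathbf{x}'$ is again nondecreasing and nonconstant, and no schedule is terminal.
\end{proof}

\section{Distribution of the Consensus Value}\label{law}

\subsection{The Discrete Case}

Let $\D_\Delta$ be the ring of rationals whose reduced denominators have no prime factor larger than $\Delta+1$. Define
\begin{equation*}
\mathcal{A}=\Big\{\mu\in\D_\Delta^n:\ \mu_i>0\text{ for all }i,\ \sum_i\mu_i=1\Big\}.
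\end{equation*}
Every possible $W_k$ has a positive diagonal and entries in $\D_\Delta$. Hence $\mu(k)=\mu(k-1)W_k$ defines a Markov chain on $\mathcal{A}$. We can now state the main result.

\begin{theorem}\label{main}
Let $G$ be a connected graph that is not a path with three or more nodes, and let all $p_{ij}$ lie in $(0,1)$.
\begin{enumerate}
\item[(a)] The time $T$ is almost surely finite and has an exponentially decaying tail. If $\Delta\geq3$, then $\mathbb{E}T\leq p_*^{-C'n^4|E|}$ for an absolute constant $C'$.
\item[(b)] The law of $\mathbf{d}$ is purely atomic, and its set of atoms is exactly $\mathcal{A}$.
\item[(c)] The chain $\mu(k)$ is irreducible on $\mathcal{A}$, and the law of $\mathbf{d}$ is its unique stationary distribution. In particular, $\Pr(\mathbf{d}=\mu)$ is the reciprocal of the mean return time to $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{rank}, there is a terminal schedule, say of length $L$. It occurs independently in successive blocks of $L$ rounds, each time with probability at least $\delta=p_*^{2|E|L}$. Once it has occurred, the whole product has rank one. Thus $\Pr(T>kL)\leq(1-\delta)^k$ and $\mathbb{E}T\leq L/\delta$. Theorem \ref{poly} and the inequality $p_*\leq1/2$ give the stated bound.

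(b) Let $\mathcal{T}=\{\mu:\one\mu\in\mathcal{S}\}$. If $W_k\cdots W_1=\one\mu$, then all later products equal $\one\mu$, and $\mathbf{d}=\mu$. By (a), $\mathbf{d}\in\mathcal{T}$ almost surely. Every element of $\mathcal{T}$ has positive probability, because every schedule does. It remains to prove that $\mathcal{T}=\mathcal{A}$.

Matrices in $\mathcal{S}$ have positive diagonals and entries in $\D_\Delta$, so $\mathcal{T}\subseteq\mathcal{A}$. For $n=2$, the reverse inclusion is Lemma \ref{edge}(b). Let $n\geq3$. The set $\mathcal{T}$ is closed under all moves of masses, since $(\one\mu)P=\one(\mu P)$.

Call a positive integer $N$ \emph{attained} if $1/N\in I(\mu)$ for some $\mu\in\mathcal{T}$. In that case Theorem \ref{trans} shows that $\mathcal{T}$ contains every positive probability vector with entries in $N^{-1}\D$. The integer $1$ is attained, because $\mathcal{T}$ is nonempty and its elements have total one.

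Suppose that $N$ is attained and that $q\leq\Delta+1$ is prime. Choose a vector of $\mathcal{T}$ that has mass $2^{-k}/N$, for some $k$, at a node of degree $\Delta$. Let this node listen to $q-1$ of its neighbors. Its mass becomes $2^{-k}/(Nq)$, so $Nq$ is attained. Hence every product of primes at most $\Delta+1$ is attained, and $\mathcal{A}\subseteq\mathcal{T}$.

(c) For $\mu\in\mathcal{A}$, the matrix $\one\mu\in\mathcal{S}$ sends every probability vector to $\mu$. The chain is therefore irreducible. Moreover, $\mathbf{d}=\mathbf{d}'W_1$, where $\mathbf{d}'$ is the weight vector of the sequence $W_2,W_3,\dots$. This vector has the law of $\mathbf{d}$ and is independent of $W_1$, so that law is stationary. Uniqueness and the return time formula hold for every irreducible countable chain with a stationary distribution.
\end{proof}

\begin{corollary}\label{cor}
Let $G$ be connected.
\begin{enumerate}
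\item[(a)] Suppose that $G$ is not a path with three or more nodes. Then $x^*$ is discrete for every fixed $\mathbf{x}(0)$. If $\mathbf{x}(0)$ is a nonconstant integer vector whose differences have greatest common divisor $g$, then the atoms of $x^*$ are exactly the points of $x_1(0)+g\D_\Delta$ that lie strictly between $\min_ix_i(0)$ and $\max_ix_i(0)$.
\item[(b)] Some schedule computes the exact average of every initial condition if and only if $G$ is not a path with three or more nodes and every prime factor of $n$ is at most $\Delta+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the atoms are the numbers $\mu\,\mathbf{x}(0)$ with $\mu\in\mathcal{A}$, and these have the stated form. Conversely, let $y$ have that form. By B\'ezout's identity, the equations $\mu\one=1$ and $\mu\,\mathbf{x}(0)=y$ have a solution in $\D_\Delta^n$. The real kernel of this system has an integer basis, so such solutions are dense among the real ones. There is a positive real solution, and hence one in $\mathcal{A}$. Part (b) follows from Theorem \ref{rank} and the identity $\mathcal{T}=\mathcal{A}$.
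\end{proof}

\begin{remark}
Consider two networks covered by Theorem \ref{main} that have the same $n$ and $\Delta$. Their weight vectors have mutually absolute continuous laws, whatever the topologies and link probabilities. Also, running the algorithm until time $T$ returns an exact sample of $\mathbf{d}$. For the chain $\mu(k)$, this is coupling from the past \cite{PW}.
\end{remark}

\begin{remark}
The equal-neighbor weights matter. If every node always gave itself weight above $1/2$, all matrices would be invertible by diagonal dominance, and no product would have rank one.
\end{remark}

\subsection{The Path}

Let $\lambda$ be the second largest eigenvalue modulus of $\mathbb{E}W_k$. Denote the entropy of one round by
\begin{equation*}
\mathcal{H}=-\sum_{(i,j)}\big[p_{ij}\log p_{ij}+(1-p_{ij})\log(1-p_{ij})\big].
\end{equation*}

\begin{theorem}\label{paththm}
Let $G$ be a path with $n\geq3$, and let all $p_{ij}$ lie in $(0,1)$. Then $T=\infty$. The law of $\mathbf{d}$ has no atoms and is concentrated on countably many line segments with rational endpoints. If $\mathbf{x}(0)$ is monotone and nonconstant, then $x^*$ has no atoms. For such $\mathbf{x}(0)$, the law of $x^*$ is singular whenever $\lambda e^{\mathcal{H}}<1$, and in particular when all $p_{ij}$ are sufficiently close to one.
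\end{theorem}

\begin{proof}
By Theorem \ref{rank}, $T=\infty$ and some schedule has rank two. This schedule almost surely occurs, so $W_k\cdots W_1$ eventually has rank two. The vector $\mathbf{d}$ lies in the convex hull of the rows of that matrix, which is a segment with rational endpoints.

We may take $\mathbf{x}(0)$ nondecreasing. Let $\beta$ be the supremum of $\Pr(x^*=y)$ over all real $y$ and all nondecreasing nonconstant $\mathbf{x}(0)$. Consider two schedules of length $L$. In the first, nodes $2,\dots,n$ always listen to their left neighbors. In the second, nodes $1,\dots,n-1$ always listen to their right neighbors. For $L$ large enough in terms of $n$, they bring all values into the lowest and the highest third of $[x_1(0),x_n(0)]$, respectively. For any $y$, one of them therefore excludes $x^*=y$.

After any other schedule, the state is still nondecreasing and nonconstant, by (\ref{mono}). Conditioning on the first $L$ rounds gives $\beta\leq(1-p_*^{2|E|L})\beta$, so $\beta=0$. Taking $\mathbf{x}(0)$ to be the indicator of node $n$ shows that $\mathbf{d}$ has no atoms either.

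Now assume $\lambda e^{\mathcal{H}}<1$. Choose $\rho>\lambda$ and $\varepsilon>0$ with $\rho e^{\mathcal{H}+2\varepsilon}<1$. We have $x^*\in[x_1(k),x_n(k)]$. Since $\mathbb{E}\mathbf{x}(k)=(\mathbb{E}W_1)^k\mathbf{x}(0)$, this interval has expected length $O(\rho^k)$.

Call a schedule of length $k$ typical if it has probability at least $e^{-k(\mathcal{H}+\varepsilon)}$ and produces an interval of length at most $(\rho e^{\varepsilon})^k$. By the law of large numbers and Markov's inequality, the first $k$ rounds are typical with probability tending to one. The union $B_k$ of the typical intervals has Lebesgue measure at most $(\rho e^{\mathcal{H}+2\varepsilon})^k$. Hence $\limsup B_k$ is a null set that contains $x^*$ almost surely.

Finally, as all $p_{ij}\to1$, we have $\mathcal{H}\to0$, while $\mathbb{E}W_k$ tends to an irreducible matrix with positive diagonal. Thus $\lambda e^{\mathcal{H}}$ tends to a limit below one.
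\end{proof}

\section{Examples}\label{examples}

\subsection{Two Small Networks}

For $n=2$, the masses of the atoms are explicit. Given that somebody listens in a round, let $\alpha$, $\beta$, and $\gamma$ be the probabilities that only node $1$ listens, that only node $2$ listens, and that both do. These events append to the binary expansion of $d_1$ a digit $0$, a digit $1$, and a final digit $1$, respectively. Therefore
\begin{equation*}
\Pr(d_1=0.b_1\dots b_k1)=\alpha^{k-j}\beta^j\gamma,\qquad j=b_1+\dots+b_k.
\end{equation*}

For the star with four nodes, the eleven rounds at the start of the proof of Theorem \ref{poly} compute the exact average, as (\ref{U}) shows. The other tree with four nodes is a path, and it has no terminal schedule.

\subsection{Leaders and Followers}

The first network simulated in \cite{PTJ} is a chain of three leaders with $4$, $8$, and $16$ followers. It has $n=31$ and $\Delta=17$. By Corollary \ref{cor}, the histogram reported there is drawn from a discrete law. For $x_i(0)=i/31$, its atoms are the numbers $y/31$ with $y\in\D_{17}\cap(1,31)$. Since $31$ is prime, no schedule on this network yields uniform weights.

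In networks of this kind, the wait for exact agreement grows at least exponentially with the number of followers.

\begin{proposition}
If some node has $\ell\geq2$ neighbors of degree one, then $\Pr(T\leq k)\leq2\ell k\exp(-p_*^2\ell/2)$.
\end{proposition}

\begin{proof}
Start these $\ell$ followers from distinct values. Call a value crowded if more than $(1-p_*/2)\ell$ of them hold it. No value is crowded initially, and some value is crowded at time $T$.

Condition on a state with no crowded value, and let $y_0$ be the leader's value. The number of followers holding $y_0$ does not change in the next round. Any other given value is taken by the followers independently, each with probability at most $1-p_*$. By Hoeffding's inequality, it becomes crowded with probability at most $\exp(-p_*^2\ell/2)$. At most $2\ell$ values are possible, and a union bound over values and rounds completes the proof.
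\end{proof}

\section{Conclusions and Future Work}\label{concl}

We have shown that equal-neighbor consensus with independently failing directed links terminates almost surely on every connected graph of two-way channels, except for paths with three or more nodes. Outside this family, the consensus weights have a discrete law whose atoms are described by a divisibility condition. Within it, they have no atoms.

Several questions remain. Theorem \ref{main} characterizes the masses of the atoms but gives no closed form for them. Our polynomial bound on the length of a schedule covers neither cycles nor prescribed weights. On a path, we do not know whether $x^*$ can have a density when $\lambda e^{\mathcal{H}}\geq1$. Finally, our proofs use both directions of each channel, so networks with one-way channels need further ideas.

\section*{Appendix I: Proof of Lemma \ref{back}}

The inverse of a halving move is the doubling move of the classical three-vessel pouring puzzle \cite{Winkler,FRW}. The use of parity and of the periodicity of doubling comes from known solutions of that puzzle. Here only adjacent vessels may interact.

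After multiplying by a power of two, the target has positive integer entries. Let $\mathcal{B}$ be the finite set of positive integer triples from which it can be reached, including the target itself. Write $v_2$ for the $2$-adic valuation. The set $\mathcal{B}$ is closed under two operations on adjacent entries $u,u'$, taken in either order:
\begin{enumerate}
\item[(i)] if $u<u'$, replace them by $2u$ and $u'-u$;
\item[(ii)] if $v_2(u)>v_2(u')$, replace them by $u/2$ and $u'+u/2$.
\end{enumerate}
Indeed, one edge move undoes (i). In (ii), the sum $s=u+u'$ satisfies $v_2(s)\leq v_2(u/2)$. Choose $k\geq0$ so that the odd part of $s$ divides $2^{k+1}-1$. Then $2^ku-u/2\in s\Z$, and Lemma \ref{edge}(c) undoes (ii).

Suppose that no triple in $\mathcal{B}$ has equal adjacent entries. Let $w$ be the maximum of $\min\{v_2(u),v_2(u')\}$ over all adjacent pairs in all triples of $\mathcal{B}$. No such pair has both valuations equal to $w$, since (i) would raise both.

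By symmetry, assume that the maximum is attained by the pair $b,c$ of a triple $(a,b,c)$. If $v_2(b)=w<v_2(c)$, use (ii) to halve $c$ until $v_2(c)=w$. The valuation of $b$ stays equal to $w$ until the last of these steps, when it increases. We may therefore assume that $v_2(c)=w<v_2(b)$.

By maximality, $v_2(a)\leq w$. Use (ii) on the first edge to halve $b$ until $v_2(b)=w$. Every step is allowed, because $v_2(a)$ does not change before the last one. Now $b$ and $c$ both have valuation $w$, which is a contradiction. \hfill$\blacksquare$

\section*{Appendix II: Proof of Lemma \ref{forward}}

Write the masses as $(a,b,c)$, with $a$ at the prescribed end. Divisibility and congruences are taken in $\D$, and $v_3$ is the $3$-adic valuation. We use the standard fact that $2$ is a primitive root modulo every power of $3$. The plan is to make $a+b$ equal to $3^m/2^l$ and then apply Lemma \ref{edge}(c).

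\emph{Step 1: making $a+b$ coprime to $M$.} Let $t$ be the product of the odd primes that divide $M$ but not $c$. By Lemma \ref{edge}(a), we may replace $c$ by $(c+t(b+c))/2^k$, where $2^k>t$. Let $q$ be an odd prime dividing $M$. If $q\nmid c$, the numerator is congruent to $c$ modulo $q$. If $q\mid c$, it is congruent to $tb$, and $q\nmid tb$ because $I(\mu)=\D$. So the new $c$ is coprime to $M$, and hence so is the new $a+b=M-c$. Let $Q$ be the positive odd integer with $(a+b)\D=Q\D$.

\emph{Step 2: reaching every residue class.} Let $A\subset(0,M)$ be the set of first entries of reachable triples. We claim that for every residue class $R$ modulo $Q$ there is a nonempty open interval $J\subseteq(0,M)$ with $R\cap J\subseteq A$.

For the zero class, divide the first edge and take $J=(0,a+b)$. Next fix $i\geq2$ with $2^i\equiv1\pmod Q$. Averaging the second edge, and then dividing the first in proportion $2^{1-i}$, shows that $A$ is closed under
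\begin{equation*}
f(a)=2^{-i}(a+M).
\end{equation*}
This affine map takes $R$ onto $R+M$, and thus takes $R\cap J$ onto $(R+M)\cap f(J)$. Since $M$ is coprime to $Q$, iteration proves the claim.

\emph{Step 3: matching the $3$-adic valuation.} We choose $\theta=3^r2^{-j}$, with $0\leq r\leq v_3(M)$ and $\theta M<M-y$, so that
\begin{equation*}
\gamma=M-M/\theta\in\D\quad\text{satisfies}\quad v_3(\gamma)=v_3(y).
\end{equation*}
If $v_3(y)<v_3(M)$, take $r=v_3(M)-v_3(y)$ and any large $j$. Otherwise put $e=v_3(y)-v_3(M)$, and take $r=0$ and a large $j$ with $2^j\equiv1+3^e\pmod{3^{e+1}}$.

\emph{Step 4: reaching $y$.} Let $m$ and $l$ be large multiples of Euler's function $\varphi(Q)$, and put
\begin{equation*}
s=3^m2^{-l},\qquad a_s=\gamma+s/\theta=\gamma+3^{m-r}2^{j-l}.
\end{equation*}
All these numbers $a_s$ lie in one residue class $R$ modulo $Q$. Indeed, the last term vanishes modulo the power of $3$ in $Q$, and is constant modulo the remaining factor of $Q$. Let $J$ be the interval given by Step 2 for this class.

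Since $\log3/\log2$ is irrational, the numbers $s$ are dense in $(0,\infty)$, even if $m$ and $l$ must exceed a given bound. As $\gamma<0$, we can choose them so that $a_s\in J$. We also require that $m-r>v_3(y)$ and that $2^l\gamma$ and $2^ly$ are integers.

Reach a triple with first entry $a_s$. Divide the second edge so that the third entry is $\theta(M-a_s)=M-s$. The first edge now has total $s$. We have $a_s<s$ because the middle entry is positive, and $y<s$ because $M-s<\theta M<M-y$.

The integers $2^la_s$ and $2^ly$ have the same $3$-adic valuation. By the primitive root property, $2^k2^ly\equiv2^la_s\pmod{3^m}$ for some $k\geq0$. This says that $2^ky-a_s\in s\Z$, so Lemma \ref{edge}(c) replaces $a_s$ by $y$. \hfill$\blacksquare$

\end{document}
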